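# On lower bounds for quadratic 0, 1 programs: bounded multipliers and an almost linear algorithm for spanning trees

Claude

*Autonomous unpublished manuscript*

The Levelling algorithm of Assad and Xu produces non-decreasing lower bounds for a class of quadratic 0, 1 programs, but they can stay far below the first-level linearization bound $Z$. We show that, for matroids satisfying an expansion condition, small multipliers suffice to approach $Z$. We apply this to the quadratic minimum spanning tree problem on any connected simple graph with $n$ vertices, $m$ edges and costs in $[0,\Delta]$. A randomized algorithm records non-decreasing bounds that are always valid and, with probability at least $1-1/m$, reach $Z-\epsilon n^2\Delta$ within $m^{2+o(1)}\epsilon^{-O(1)}$ operations. The cost matrix has $m^2$ entries.

integer quadratic programming * quadratic minimum spanning tree * Lagrangean bounds * matroids

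## 1. Introduction

This paper concerns the program

$$\text{(QP):}\quad \text{Min}\ \ z(x)=\sum_{i=1}^m\sum_{j=1}^m a_{ij}x_ix_j,\qquad x\in S\subseteq\{0,1\}^m, \tag{1}$$

under the two hypotheses of Assad and Xu [4].

**Assumption 1.** Every $x\in S$ has exactly $K$ ones.

**Assumption 2.** Linear functions can be minimized efficiently over $S$.

We take $K\ge2$ and write $OPT$ for the optimal value. Adding a constant to all entries of $A=(a_{ij})$ only shifts $z$, so we suppose $0\le a_{ij}\le\Delta$. Errors are measured against the range $K^2\Delta$ of the objective. The examples in [4] are the quadratic assignment problem (QAP) and the quadratic minimum spanning tree problem (QMST), the latter developed in [5].

The main theorem of [4] says that the Levelling algorithm, which adjusts $m$ multipliers, gives non-decreasing lower bounds. Its update can be read as value iteration for an average-cost decision process, a setting in which rates are known [16]. However, the bounds never exceed the value $PB^*$ of the best $m$ multipliers. With one multiplier for each pair of variables one obtains a bound $Z\ge PB^*$, that of the linearization which multiplies the constraints by each $x_i$ [1, 2, 18]. The appendix gives tree problems in which $Z=OPT$ and $PB^*$ is about half as large.

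Monotone dual ascent procedures aimed at $Z$ appear in [1, 10] for the QAP and in [19] for the QMST. Such procedures carry no guarantee of reaching $Z$; see the discussion in [15], which gives a convergent entropic method for the QAP. Subgradient optimization, used for the QMST in [18], does converge, but its rate depends on the size of the optimal multipliers. The general cutting plane method of [12] attains high accuracy in about $m^6$ operations. We know of no earlier guarantee close to $m^2$ for the QMST.

We prove the following.

(i) For the whole class, a simple transfer rule gives non-decreasing recorded bounds that converge to $Z$ (Theorem 2). This part is a standard subgradient argument.

(ii) If $S$ consists of the bases of a matroid, multipliers of size $m^2\Delta$ attain $Z$. Under an expansion condition, and for large $K$, multipliers of size independent of $m$ and $K$ nearly attain it (Theorem 1).

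(iii) For the QMST on every connected simple graph, a valid bound of at least $Z-\epsilon K^2\Delta$ is found with high probability in $m^{2+o(1)}\epsilon^{-O(1)}$ operations (Theorem 3). The exponent 2 cannot be lowered.

Result (iii) is the main one, and it rests on two observations. First, the greedy algorithm sees only the order of the weights, so large multipliers can be clipped. Second, any graph can be made to satisfy the expansion condition by restricting the set of trees. This restriction can only raise $Z$, and it raises $OPT$ by a small known amount.

Several tools are borrowed. The multipliers play the role of a weight splitting in matroid intersection [8]. Additive approximation in nearly linear time follows the example of optimal transport [3], and dynamic spanning trees are used in a similar way in [7]. Splitting along sparse cuts is the usual expander decomposition [13], carried out here with the game of [14]. The eigenvalue count in Lemma 2 adapts a familiar tree-cutting argument (cf. [9]).

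From now on we scale so that $\Delta=1$.

## 2. Development of the bound

Let $S_i=\{x\in S\mid x_i=1\}$, and delete any variable for which this set is empty. Let $P$ and $P_i$ be the convex hulls of $S$ and $S_i$. A single subscript on a matrix denotes a row. For a skew-symmetric matrix $U$ put

$$f_i(U)=\min_{x\in S_i}(A_i+U_i)x,\qquad \underline f(U)=\min_i f_i(U),\qquad PB(U)=\min_{x\in S}\sum_i f_i(U)x_i. \tag{2}$$

Since $x^TUx=0$, we have $K\underline f(U)\le PB(U)\le OPT$. The multipliers of [4] are the special case $U_{ij}=u_j-u_i$.

For $\xi\in P$ define

$$Z(\xi)=\min\Big\{\sum_{i,j}a_{ij}Y_{ij}\ \Big|\ Y=Y^T,\ Y_i\in\xi_iP_i\ \text{for all } i\Big\},\qquad Z=\min_{\xi\in P}Z(\xi). \tag{3}$$

A suitable convex combination of matrices $xx^T$ is feasible in (3), and $0\le Z(\xi)\le K^2$. Dualizing the constraint $Y=Y^T$ gives

$$Z(\xi)=\max_U\sum_i\xi_if_i(U),\qquad Z=\max_U PB(U). \tag{4}$$

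Thus $PB^*\le Z\le OPT$. Let $Z_B(\xi)$ and $Z_B$ be the two maxima in (4) under the restriction $|U_{ij}|\le B$. The function $Z_B(\xi)$ is convex with values in $[0,K^2]$. By the minimax theorem,

$$Z_B=\min_{\xi\in P}Z_B(\xi). \tag{5}$$

The following lemma is one step of the Levelling algorithm.

**Lemma 1.** *For $B\ge1$ there is a skew-symmetric $V$ with $|V_{ij}|\le4B$ and $K\underline f(V)\ge Z_B$.*

**Proof.** Let $U$ attain $Z_B$. Put $u_i=f_i(U)/K\in[-B,B+1]$ and $V_{ij}=U_{ij}+u_j-u_i$. For $x\in S_i$,

$$(A_i+V_i)x\ge f_i(U)+ux-Ku_i=ux\ge PB(U)/K.\qquad\square$$

For the rest of this section $S$ is the set of bases of a matroid with rank function $r$. We write $y(X)=\sum_{j\in X}y_j$. Suppose the matroid is a direct sum of parts $E_1,E_2,\dots$ of ranks $r_1,r_2,\dots$; a single part is allowed.

For $\kappa\ge1$ and $0<\beta\le\frac12$, call $p\in P$ a *$(\kappa,\beta)$-centre* if

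$$\min\{r(X),\,r_k-r(X)\}\le\kappa\,\big(r(X)-p(X)\big)+\beta r_k\qquad\text{for all } k \text{ and all } X\subseteq E_k. \tag{6}$$

**Theorem 1.** *Let $S$ be the set of bases of a matroid.*

(a) *$Z_B=Z$ for $B=m^2$.*

(b) *If there is a $(\kappa,\beta)$-centre and $B=\kappa/\beta^2\le K$, then $Z_B\ge Z-73\beta K^2$.*

In the complete graph on $n$ vertices take $p_j=2/n$. A set $X$ of rank $s$ has at most $s(s+1)/2$ edges, so

$$r(X)-p(X)\ge s(K-s)/n\ge\tfrac14\min\{s,K-s\}.$$

**Corollary.** *For the spanning trees of a complete graph, $Z_B\ge Z-73\beta K^2$ whenever $0<\beta\le\frac12$ and $B=4/\beta^2\le K$.*

**Proof of Theorem 1.** A point of a base polytope minimizes a weight vector $w$ exactly when it meets the rank constraint of every set $\{j\mid w_j\le s\}$ with equality. Consequently:

(G) A minimizer for $w$ is also a minimizer for any vector obtained by applying a non-decreasing function to the entries of $w$.

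This applies to $P_i$, which is itself a base polytope. For $\xi\in P$, let $Y$ and $U$ be optimal for $Z(\xi)$ in (3) and (4). By complementary slackness, $y^i=Y_i/\xi_i$ minimizes $A_i+U_i$ over $P_i$. Rows with $\xi_i=0$ play no role and are ignored.

(a) Let $0=s_0<s_1<\cdots$ be the distinct values of $|U_{ij}|$. Define an odd function $h$ on the points $\pm s_l$ by

$$h(s_{l+1})-h(s_l)=\min\{s_{l+1}-s_l,\,1\},$$

and put $V_{ij}=h(U_{ij})$. Then $V$ is skew-symmetric and $|V_{ij}|\le m^2$.

A difference between two entries of $U$ is unchanged if its absolute value is at most 1. Otherwise it keeps its sign and has absolute value at least 1. Since $0\le a_{ij}\le1$, it follows that

$$a_{ij}+U_{ij}\le a_{ij'}+U_{ij'}\quad\text{implies}\quad a_{ij}+V_{ij}\le a_{ij'}+V_{ij'}.$$

By (G) and the symmetry of $Y$, we get $\sum_i\xi_if_i(V)=\sum_{i,j}(a_{ij}+V_{ij})Y_{ij}=Z(\xi)$. Now use (5).

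(b) Let $\xi^0$ attain (5) and put $\xi=(1-\beta)\xi^0+\beta p$. Convexity gives $Z_B(\xi)\le Z_B+\beta K^2$. It is therefore enough to prove

$$Z_B(\xi)\ge Z(\xi)-72\beta K^2. \tag{7}$$

*Normalizing and clipping.* Give the block $E_k\times E_l$ the probability distribution $\xi_i\xi_j/(r_kr_l)$. For $k\ne l$ we may add a constant to this block of $U$ and subtract it from the transposed block. Since $y(E_l)=r_l$ throughout $P$, this changes neither the row minimizers nor $\sum_i\xi_if_i(U)$. We may thus assume that 0 is a median of every off-diagonal block. It is a median of each diagonal block by skew-symmetry.

Let $h$ now denote truncation to $[-B,B]$, and put

$$V_{ij}=h(U_{ij}),\qquad W_{ij}=h(a_{ij}+U_{ij}).$$

Then $V$ is skew-symmetric, 0 is a median of each of its blocks, and

$$V_{ij}\le W_{ij}\le a_{ij}+V_{ij}. \tag{8}$$

The second inequality is an equality unless $|V_{ij}|\ge B-1$, and $B-1\ge B/2$. Its slack never exceeds 1. By (G), $y^i$ minimizes $W_i$ over $P_i$. Hence

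$$Z_B(\xi)\ge\sum_i\xi_if_i(V)\ge\sum_{i,j}W_{ij}Y_{ij}\ge Z(\xi)-\frac2B\sum_{i,j}Y_{ij}|V_{ij}|. \tag{9}$$

It remains to bound the last sum by $36\beta BK^2$.

*The rows have small regret.* Let $g_i=\min_{y\in P}V_iy$ and $\rho_i(y)=V_iy-g_i$, which is non-negative on $P$. At most one exchange brings $i$ into a base attaining $g_i$, and it costs at most $B$ because $V_{ii}=0$. So (8) gives

$$V_iy^i\le W_iy^i\le g_i+B+K\le g_i+2K.$$

Both $\sum_i\xi_iV_iy^i$ and $\sum_i\xi_iV_i\xi$ vanish. Also $\rho_i(\xi)\ge\beta\rho_i(p)$. Therefore

$$\sum_i\xi_i\rho_i(y^i)=\sum_i\xi_i\rho_i(\xi)=-\sum_i\xi_ig_i\le2K^2,\qquad\sum_i\xi_i\rho_i(p)\le\frac{2K^2}{\beta}. \tag{10}$$

*The rows are nearly constant on each part.* Fix $i$ and put $X_{ks}=\{j\in E_k\mid V_{ij}\le s\}$. A greedy base for $V_i$ has $r(X_{ks})$ elements in $X_{ks}$. Thus, for $y\in P$,

$$\rho_i(y)=\sum_k\int_{-B}^B\big(r(X_{ks})-y(X_{ks})\big)\,ds.$$

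Let $\theta_{ik}$ be a median of the $r_k$ values that $V_i$ takes on this base within $E_k$. Then

$$\begin{aligned}\sum_{j\in E_k}y_j|V_{ij}-\theta_{ik}|&=\int_{-B}^{\theta_{ik}}y(X_{ks})\,ds+\int_{\theta_{ik}}^B\big(r_k-y(X_{ks})\big)\,ds\\&\le\int_{-B}^B\Big(\min\{r(X_{ks}),\,r_k-r(X_{ks})\}+r(X_{ks})-y(X_{ks})\Big)\,ds.\end{aligned}$$

Write $k(j)$ for the index of the part containing $j$. Summing over $k$ and using (6), we find

$$\sum_jy_j|V_{ij}-\theta_{i,k(j)}|\le\rho_i(y)+\kappa\rho_i(p)+2\beta BK.$$

Apply this with $y=\xi$ and with $y=y^i$, and sum with weights $\xi_i$. By (10) and $\beta B=\kappa/\beta\ge1$, each of

$$D_1=\sum_{i,j}\xi_i\xi_j|V_{ij}-\theta_{i,k(j)}|,\qquad D_2=\sum_{i,j}Y_{ij}|V_{ij}-\theta_{i,k(j)}|$$

is at most $6\beta BK^2$.

*The constants are small.* Draw $i,i'\in E_k$ and $j,j'\in E_l$ independently, with probabilities proportional to $\xi$. Put $d_{kl}=\mathbb E|V_{ij}-\theta_{il}|$. A median minimizes the mean absolute deviation, and $V$ is skew-symmetric. Hence

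$$\mathbb E|V_{ij}|\le\mathbb E|V_{ij}-V_{i'j'}|\le\mathbb E|V_{ij}-V_{ij'}|+\mathbb E|V_{j'i}-V_{j'i'}|\le2d_{kl}+2d_{lk}.$$

Multiplying by $r_kr_l$ and summing gives $\sum_{i,j}\xi_i\xi_j|V_{ij}|\le4D_1$. Finally, $Y_i$ and $\xi_i\xi$ have the same mass on every part, so

$$\sum_{i,j}Y_{ij}|V_{ij}|\le D_2+\sum_{i,j}\xi_i\xi_j|\theta_{i,k(j)}|\le D_2+5D_1\le36\beta BK^2.$$

With (9), this proves (7). □

## 3. The transfer algorithm

The following procedure applies to any instance of (QP). Its inputs are a step $\eta>0$ and an iteration count $T$.

**Step 0.** Set $U^0=0$ and $t=0$.

**Step 1.** Find an index $i$ with the least $f_i(U^t)$, and an $x\in S_i$ attaining this value. Record $LB^t=\max_{s\le t}K\underline f(U^s)$.

**Step 2.** For each $j\ne i$ with $x_j=1$, increase entry $(i,j)$ of $U^t$ by $\eta$ and decrease entry $(j,i)$ by $\eta$. Call the result $U^{t+1}$.

**Step 3.** Increase $t$ by one. If $t<T$, go to Step 1.

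**Theorem 2.** *The numbers $LB^t$ are non-decreasing lower bounds on $OPT$. If $B\ge1$ and $T\ge8m^2B^2/(K\eta^2)$, then*

$$LB^{T-1}\ge Z_B-\eta K^2. \tag{11}$$

*If the algorithm is run successively with $B=2^s$ and $\eta=2^{-s}$ for $s=1,2,\dots$, and the record is carried along, the recorded bounds converge to $Z$.*

In contrast with [4], monotonicity here comes from keeping the best multipliers found. The gain lies in the limit and in the amount of work. With the least admissible $T$, and $\eta\le 1$, a run changes only $O(m^2B^2/\eta^2)$ matrix entries in all, and Theorem 1 tells us how large $B$ has to be.

**Proof of Theorem 2.** Validity follows from (2). On skew-symmetric matrices use the inner product $\langle U,V\rangle=\sum_{i<j}U_{ij}V_{ij}$. Step 2 has the form $U^{t+1}=U^t+\eta G$, where $\|G\|^2=K-1$ and $\langle G,V\rangle=V_ix$ for every $V$.

Take $V$ from Lemma 1. Since $\underline f(V)\le(A_i+V_i)x$ and $\underline f(U^t)=(A_i+U_i^t)x$,

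$$\underline f(V)-\underline f(U^t)\le\langle G,V-U^t\rangle\le\frac{\|V-U^t\|^2-\|V-U^{t+1}\|^2}{2\eta}+\frac{\eta K}2.$$

Average over $t<T$, multiply by $K$, and use $\|V\|^2\le8m^2B^2$. This yields (11). The maximum in (4) is attained, so $Z_B=Z$ for all large $B$, and the last assertion follows. □

## 4. Application to the QMST

Let $S$ be the set of spanning trees of a connected simple graph $G$ with $n$ vertices and $m$ edges, so that $K=n-1$. Arithmetic operations and comparisons are counted at unit cost.

**Theorem 3.** *Let $0<\epsilon<1$. There is a randomized algorithm that uses $m^{2+o(1)}\epsilon^{-O(1)}$ operations and outputs a non-decreasing sequence of lower bounds on $OPT$. The bounds are always valid. With probability at least $1-1/m$, the last one is at least $Z-\epsilon K^2$.*

*If $G$ is complete and $n\ge C\epsilon^{-2}$, where $C$ is an absolute constant, the transfer algorithm alone reaches this accuracy deterministically in $O(m^2\epsilon^{-6}\log^4m)$ operations.*

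We first identify graphs that have a good centre, and then reduce an arbitrary graph to these. The centre is needed only in the analysis. The auxiliary graphs may have parallel edges.

For an edge set $X$ with complement $\bar X$ in a connected graph on $\nu$ vertices, put

$$\lambda(X)=r(X)+r(\bar X)-(\nu-1).$$

For $\Gamma\ge1$, call the graph *$\Gamma$-linked* if it has a family of paths, with repetitions allowed, such that:

- every vertex lies on at most $\Gamma$ of the paths;
- for every set $N$ of at most $\nu/2$ vertices, at least $|N|$ paths have exactly one end in $N$.

**Lemma 2.** *For every $0<\beta\le\frac12$, a 2-connected $\Gamma$-linked graph on $\nu\ge3$ vertices, regarded as a single part, has a $(\kappa,\beta)$-centre with*

$$\kappa=32\,\Gamma(\Gamma+2)\,\ell^3,\qquad \ell=\lceil32\Gamma/\beta\rceil.$$

**Proof.** An ear decomposition gives a 2-connected spanning subgraph with at most $2\nu$ edges. Let $H$ be its union with the paths. Then $H$ is 2-connected and $\Gamma$-linked, and it has at most $(\Gamma+2)\nu$ edges. Let $p_j$ be the probability that edge $j$ belongs to a uniformly random spanning tree of $H$.

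Adding edges outside $H$ to a set $X$ leaves $p(X)$ unchanged, and raises the left side of (6) by at most the increase in rank. So it suffices to verify (6) for edge sets $X$ of $H$. Complements and $\lambda=\lambda(X)$ are now taken in $H$. We prove

$$\min\{r(X),\,\nu-1-r(X)\}\le8\Gamma\lambda, \tag{12}$$

$$\lambda\le4(\Gamma+2)\ell^3\big(r(X)-p(X)\big)+2\nu/\ell. \tag{13}$$

Together with $\nu\le2(\nu-1)$, these give (6).

*Proof of (12).* Form a bipartite multigraph $J$. Its nodes are the components of the two spanning subgraphs with edge sets $X$ and $\bar X$. Each vertex of $H$ becomes a *link* of $J$, joining the two components that contain it. Vertices adjacent in $H$ are links with a common node.

The graph $J$ is connected, with $\nu$ links and $2\nu-r(X)-r(\bar X)$ nodes. Removing a set $F$ of $\lambda$ links therefore leaves a spanning tree of $J$. Let $c_0$ be a centroid of this tree. For each component $b$ of the tree minus $c_0$, let $N_b$ be its set of links and $v_b$ the link attaching it to $c_0$. Then $|N_b|\le(\nu-1)/2$.

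In $H$, a neighbour of $N_b$ outside $N_b$ is either $v_b$ or a member of $F$ with an end in $b$. If $N_b$ is non-empty, the second case must occur, because $v_b$ is not a cut vertex. Hence at most $2\lambda$ of the sets $N_b$ are non-empty, and all their outside neighbours lie in one set of at most $3\lambda$ vertices.

At most $3\Gamma\lambda$ paths meet that set, and each path has two ends. Thus $\sum_b|N_b|\le6\Gamma\lambda$. Every vertex outside the component $c_0$ belongs to some $N_b$ or to $F$, so $c_0$ contains all but at most $7\Gamma\lambda$ vertices of $H$.

If $c_0$ is a component of $X$, then $\nu-1-r(X)\le7\Gamma\lambda$. Otherwise $r(X)=\lambda+\nu-1-r(\bar X)\le8\Gamma\lambda$.

*Proof of (13).* For a function $\varphi$ on the vertices, let $Q(\varphi)$ be the sum of $(\varphi_u-\varphi_v)^2$ over the edges $uv$ of $H$. Let $\bar Q(\varphi)$ be the same sum over $\bar X$. Modulo constants, $\bar Q$ has $\nu-1$ eigenvalues relative to $Q$, all in $[0,1]$.

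By Kirchhoff's formula, $p_j$ is the effective resistance across $j$ in $H$ [17, Chapter 4]. The eigenvalues therefore sum to $p(\bar X)$. Exactly $\nu-1-r(X)$ of them equal 1. It follows that the eigenvalues below 1 sum to $r(X)-p(X)$.

Choose a rooted spanning tree in each component of $\bar X$, and mark the $\nu-r(\bar X)$ roots. Working upwards from the leaves, mark a vertex and detach its remaining subtree whenever that subtree has at least $\ell$ vertices. This makes at most $\nu/\ell$ further marks. The unmarked vertices form subtrees with fewer than $\ell$ vertices, each attached to a marked parent. If $\varphi$ vanishes at the marks, the Cauchy–Schwarz inequality along the paths to these parents gives

$$\sum_v\varphi_v^2\le\ell^2\bar Q(\varphi).$$

Mark also the vertices whose degree in $H$ exceeds $2(\Gamma+2)\ell$. There are at most $\nu/\ell$ of them. Every $\varphi$ that vanishes at all marks satisfies

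$$Q(\varphi)\le2\sum_v\deg(v)\varphi_v^2\le4(\Gamma+2)\ell^3\,\bar Q(\varphi).$$

These functions form a space of dimension at least $r(\bar X)-2\nu/\ell$ that contains no non-zero constant. By the Courant–Fischer theorem, at least that many eigenvalues are at least $1/(4(\Gamma+2)\ell^3)$. Discarding those equal to 1 leaves at least $\lambda-2\nu/\ell$ of them, which proves (13). □

For the reduction we use the following theorem of Khandekar, Rao and Vazirani [14]. Given $2\nu$ tokens, there is a randomized player who names a bisection in each of $O(\log^2\nu)$ rounds and receives from an adversary a perfect matching across it. With probability at least $\frac12$, every set of $t\le\nu$ tokens is left by at least $t/2$ edges of the union of the matchings. The player uses $\nu\log^{O(1)}\nu$ operations.

**Lemma 3.** *Let $0<\psi\le1$. In $Km^{1+o(1)}/\psi$ operations one can construct a graph $G^*$ on a subset of the edges of $G$, and a number $q\le\psi K\log_2K$, such that:*

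(i) *every maximal forest of $G^*$ is a spanning tree of $G$;*

(ii) *every spanning tree of $G$ can be turned into such a forest by at most $q$ exchanges;*

(iii) *with probability at least $1-1/m$, each component of $G^*$ either has two vertices or is 2-connected and $\Gamma$-linked, where $\Gamma=O(\psi^{-1}\log^3m)$.*

**Proof.** We maintain a disjoint union of blocks, starting with the blocks of $G$. To test a block with $\nu\ge3$ vertices, put two tokens on each vertex and play the game $\lceil3\log_2m\rceil$ times independently.

Answer each bisection by a maximum flow. The tokens of one side are unit sources, and those of the other side are unit sinks. Each vertex has capacity $c=2+\lceil2/\psi\rceil$, and the edges are uncapacitated. An integral flow of value $\nu$ supplies the required matching, together with paths that use each vertex at most $c$ times. If all the flows have value $\nu$, accept the block. The probability of accepting a block that is not $\Gamma$-linked, where $\Gamma$ is $c$ times an upper bound on the total number of rounds, is at most $m^{-3}$.

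If some flow falls short, a minimum cut gives a partition $N_1,N_0,N_2$ of the vertices, with no edge between $N_1$ and $N_2$, such that

$$c|N_0|+\#\{\text{sources in }N_2\}+\#\{\text{sinks in }N_1\}<\nu.$$

There are $\nu$ sources and $\nu$ sinks. Hence $c|N_0|<2(|N_s|+|N_0|)$ for $s=1,2$, and so

$$|N_0|<\psi\min\{|N_1|,|N_2|\}.$$

Let $X$ be the set of edges with an end in $N_1$. Then

$$\lambda(X)\le|N_0|,\qquad r(X)\ge|N_1|,\qquad \nu-1-r(X)\ge|N_2|.$$

Replace the block by the subgraph formed by $X$ and the graph obtained by contracting $X$. Delete loops, separate both graphs into blocks, and add $\lambda(X)$ to $q$, which starts at 0.

The new bases are the old bases $x$ with $x(X)=r(X)$, which gives (i). An old base reaches one of these in $r(X)-x(X)\le\lambda(X)$ exchanges, which gives (ii). A split into ranks $r'$ and $r''$ adds at most $\psi\min\{r',r''\}$ to $q$. It lowers the sum of $r_k\log_2r_k$ over all blocks by at least $\min\{r',r''\}$. Thus $q\le\psi K\log_2K$.

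Ranks are positive and add up under splitting, so at most $2K$ blocks are ever tested. This gives (iii). There are $O(K\log^3m)$ flow computations. Capacities may be capped at $n$, and the deterministic algorithm of [6] finds an exact maximum flow with polynomially bounded integer capacities in $m^{1+o(1)}$ operations. Extracting the paths takes $O(m/\psi)$ more. □

**Proof of Theorem 3.** Apply Lemma 3 with $\psi=\epsilon/(6\log_2m)$. Let $OPT^*$ and $Z^*$ refer to the problem over the maximal forests of $G^*$. One exchange raises $z$ by at most $2K$, and shrinking $S$ shrinks the feasible set in (3). Therefore

$$OPT\ge OPT^*-2Kq,\qquad Z^*\ge Z,\qquad 2Kq\le\epsilon K^2/3. \tag{14}$$

Put $\beta=\epsilon/219$ and $\eta=\epsilon/3$, and take $\kappa$ from Lemma 2. If $\kappa/\beta^2\le K$, let $B=\kappa/\beta^2$. Otherwise let $B=m^2$; since $G$ is simple, we then have $B\le K^4\le(\kappa/\beta^2)^4$. In both cases $B=(\epsilon^{-1}\log m)^{O(1)}$.

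Run the transfer algorithm on $G^*$ with $T=\lceil8m^2B^2/(K\eta^2)\rceil$, and output the numbers $LB^t-2Kq$. By (14) they are valid whatever the random choices were.

Suppose that (iii) of Lemma 3 holds. The centres given by Lemma 2 combine into a $(\kappa,\beta)$-centre for $G^*$, because (6) is automatic in a part of rank one. By Theorems 1 and 2 and by (14), the last output is at least

$$Z^*-73\beta K^2-\eta K^2-2Kq\ge Z-\epsilon K^2.$$

It remains to count operations. For each edge $i$, maintain a minimum spanning forest of $G^*/i$ with weights $A_i+U_i^t$, and keep the values $f_i$ in a heap. The structure of [11] maintains a minimum spanning forest under edge insertions and deletions in $O(\log^4m)$ amortized operations each. Initialization takes at most $m^2$ insertions, and each iteration changes $2(K-1)$ weights. The total is

$$O\big((m^2+KT)\log^4m\big)=O\big(m^2B^2\eta^{-2}\log^4m\big). \tag{15}$$

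Adding the cost of Lemma 3 proves the first assertion.

For a complete graph omit the reduction. Use the corollary to Theorem 1 with $\beta=\epsilon/146$, and take $\eta=\epsilon/2$. Then $B=O(\epsilon^{-2})$, and (15) gives the stated count. □

## 5. Conclusions

One Levelling iteration for the QMST solves $m$ tree problems and so costs about $m^2$ operations. For fixed $\epsilon$, Theorem 3 reaches the stronger bound $Z$, to within $\epsilon K^2$, for a factor $m^{o(1)}$ more than that single iteration.

The guarantee is additive. The powers of $1/\epsilon$ and $\log m$ in our analysis are large, and we make no claim about practical running times. The result does not cover linearizations that also multiply by $1-x_i$, higher levels, or semidefinite bounds. The clipping argument uses the greedy property, so for the QAP only Theorem 2 applies.

## Appendix

*The gap between $PB^*$ and $Z$.* Take $d$ triangles sharing one vertex, with $d$ divisible by 3, so that $K=2d$. Label the edges of triangle $k$ by $(k,s)$ for $s=0,1,2$. Define the symmetric costs

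$$a_{(k,s),(l,t)}=\tfrac12[s\equiv l]+\tfrac12[t\equiv k],$$

where brackets denote indicators and congruences are modulo 3.

If $Y$ is feasible in (3), its row $i$ has mass $2\xi_i$ on each triangle. By symmetry its cost is $\sum_i2\xi_id/3=K^2/3$. This includes $Y=xx^T$, so $Z=OPT=K^2/3$.

In the subproblem for $i=(k,s)$, the first term of the cost contributes $K/6$. The second is avoided by dropping the edge with $t\equiv k$ from each triangle, unless that edge is $i$ itself. Thus $K/6\le f_i(0)\le K/6+\frac12$. Theorem 1 of [4] states that

$$PB^*\le PB(0)+K\big(\max_if_i(0)-\min_if_i(0)\big),$$

and hence $PB^*\le K^2/6+K$.

*The exponent 2 is necessary.* On the complete graph let all $a_{ij}=1$, so that $Z=K^2$. Suppose that an algorithm whose bounds are always valid outputs at least $K^2/2$ after reading $R$ entries. The same run is possible when all unread entries are replaced by 0.

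A uniformly random spanning tree contains two given distinct edges with probability at most $4/n^2$ [17, Chapter 4]. The modified instance therefore has $OPT\le K+4R/n^2$. Validity forces $R=\Omega(n^4)=\Omega(m^2)$.
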